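\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\tJ}{\widetilde{\boldsymbol{J}}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\hbeta}{\widehat{\boldsymbol{\beta}}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\htheta}{\widehat{\boldsymbol{\theta}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
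\newcommand{\bTheta}{\boldsymbol{\Theta}}

\title{\bf A Short Proof of Asymptotic Normality for the Online Debiased Lasso in High-dimensional Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof that the online debiased lasso (ODL) of Luo, Han, Lin and Huang is asymptotically normal in high-dimensional generalized linear models with streaming data. The proof departs from the original in two ways. First, it works with the first-order condition of the online update and never compares the surrogate loss with the full likelihood, so no empirical process theory is needed. Second, one deterministic inequality controls both the online lasso and the low-dimensional projection. The argument also gives more than the original theorem. The error constants grow polynomially, rather than exponentially, in the number of batches, and the sparsity requirement is weaker.
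\end{abstract}

\noindent{\it Keywords:} Asymptotic normality, high-dimensional data, Karush--Kuhn--Tucker conditions, online debiased lasso, streaming data.

\section{Introduction}
When data arrive in batches and each batch is discarded after use, estimates and confidence intervals have to be maintained from stored summaries. In a generalized linear model (GLM), the usual summaries are evaluated at earlier estimates, so every update inherits the errors of its predecessors. Controlling this inherited error is the main theoretical difficulty in online inference, and we show that it can be done by an elementary recursion.

Recursive estimation goes back to \citet{RM1951}. In low dimensions, \citet{Schifano2016} and \citet{LuoSong2020} developed batchwise updates that also deliver standard errors. For high-dimensional data held in full, \citet{ZZ2014}, \citet{vdG2014} and \citet{JM2014} obtained confidence intervals by removing the bias of the lasso \citep{Tib1996}.

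The two lines of work were joined by \citet{Han2021} for linear models and by \citet{Luo2021} for GLMs. The main theorem of the latter paper, its Theorem~3, gives the asymptotic normality of the online debiased lasso (ODL). Its proof starts from offline lasso theory for the first batch. At each later step it rebuilds the full likelihood from the surrogate loss, bounds four error terms, one of them an empirical process, and treats two cases by means of margin and compatibility conditions. The resulting constants grow geometrically along the stream, and the number of batches $b$ is restricted to $o(\log N_b)$, where $N_b$ is the total sample size. Recently \citet{Gao2026}, \citet{Ham2026} and \citet{Peng2026} avoided this growth by adding a gradient term to the surrogate loss. Their results concern different estimators and do not yield the theorem of \citet{Luo2021}.

Our aim is to prove that theorem, for the unchanged estimator, by a simpler argument. The contributions are as follows: (i) both lasso problems in ODL are handled by one short deterministic lemma, and the only results quoted beyond elementary calculus and probability are Hoeffding's lemma and Lyapunov's central limit theorem; (ii) the error constants are polynomial in $b$, so that $b$ may grow like a power of $N_b$; and (iii) the final rate condition involves only the larger of the two sparsity levels $s_0$ and $s_r$, in place of $s_0^2$ and $s_0s_r$. The key observation is that, in the norm defined by the stored information matrix, the inherited error enters each update with coefficient one. The errors of successive steps therefore add.

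The individual devices are known. Tracking the error in an accumulated second-order norm is standard in online convex optimization \citep{Hazan2007}, and \citet{Faury2022} study an update of the same form, without the $\ell_1$ penalty, for logistic bandits. \citet{HZ2012} analyze the offline GLM lasso through its Karush--Kuhn--Tucker (KKT) conditions. Localization by rescaling is a convexity argument of \citet{vdG2007}, also used by \citet{Luo2021}. We compare Gram matrices entrywise as in \citet{vdGB2009}, and treat estimated weights as in \citet{vdG2014}. The final three-term split of the remainder is that of \citet{Luo2021}. To our knowledge, the additive error recursion for this penalized estimator is new.

Section~\ref{sec:method} recalls the estimator. Section~\ref{sec:theory} states the results and deduces the original theorem, and Section~\ref{sec:disc} contains some closing comments. The proofs are in the Appendix.

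\subsection{Notation}
For a vector or a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. The $r$-th coordinate vector is $\be_r$, and $\bv_{-r}$ is $\bv$ without its $r$-th entry. We write $A\lesssim B$ if $A\le c'B$, where $c'$ depends only on the constants in Assumption~\ref{ass}, the dispersion $\phi$ and the tuning constant $C$. Theorem numbers attributed to \citet{Luo2021} refer to the arXiv version of August 2021.

\section{Methodology}\label{sec:method}
Observations $(y_i,\bx_i)\in\mathbb{R}\times\mathbb{R}^p$, $p\ge2$, arrive in batches with index sets $\mD_1,\dots,\mD_b$. Let $\mD_j^\star=\mD_1\cup\dots\cup\mD_j$ and $N_j=|\mD_j^\star|$. Given $\bx_i$, the response has density
\[
a(y;\phi)\exp\big[\{y\eta_i-G(\eta_i)\}/\phi\big],\qquad \eta_i=\bx_i^\top\bbeta^0 .
\]
The mean function $g=G'$ is increasing, and $\varepsilon_i=y_i-g(\eta_i)$ has conditional mean zero and conditional variance $\phi w_i$, where $w_i=g'(\eta_i)$. The target of inference is one coordinate $\beta_r^0$. The estimators below are those of \citet{Luo2021}. We use only their KKT conditions, so the minimizers need not be unique.

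\subsection{Online lasso estimator}
Start from $\hbeta^{(0)}=\mathbf{0}$ and $\tJ^{(0)}=\mathbf{0}$, and write $\|\bv\|_{(j)}=(\bv^\top\tJ^{(j)}\bv)^{1/2}$. At step $j$, the online lasso estimator $\hbeta^{(j)}$ minimizes
\begin{equation}\label{eq:lasso}
\frac1{N_j}\Big[\sum_{i\in\mD_j}\{G(\bx_i^\top\bbeta)-y_i\bx_i^\top\bbeta\}+\frac{\omega}{2}\|\bbeta-\hbeta^{(j-1)}\|_{(j-1)}^2\Big]+\lambda_j\|\bbeta\|_1 ,
\end{equation}
and the stored information matrix becomes
\[
\tJ^{(j)}=\tJ^{(j-1)}+\sum_{i\in\mD_j}\widehat w_i\bx_i\bx_i^\top,\qquad \widehat w_i=g'(\bx_i^\top\hbeta^{(j)})\quad(i\in\mD_j).
\]
\citet{Luo2021} write the objective with the deviance. It equals \eqref{eq:lasso}, up to an additive constant, with $\omega=1$ if their information matrix is read as the Hessian of the deviance, and with $\omega=1/2$ if it is read as $\tJ^{(j)}$ above. We allow any $\omega\in[1/2,1]$.

\subsection{Online debiased lasso}
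The low-dimensional projection and its normalizing factor are
\begin{equation}\label{eq:proj}
\htheta^{(j)}\in\underset{\btheta:\ \theta_r=1}{\arg\min}\Big\{\frac1{2N_j}\|\btheta\|_{(j)}^2+\lambda_j\|\btheta_{-r}\|_1\Big\},\qquad
\widehat\tau_r^{(j)}=\be_r^\top\tJ^{(j)}\htheta^{(j)} .
\end{equation}
In the notation of \citet{Luo2021}, $\htheta^{(j)}=-\widetilde{\boldsymbol{\gamma}}_r^{(j)}$. With $\widehat z_i=\bx_i^\top\htheta^{(j)}$ for $i\in\mD_j$, the ODL estimator is
\begin{equation}\label{eq:odl}
\widehat\beta^{(b)}_{\mathrm{on},r}=\widehat\beta_r^{(b)}+\frac1{\widehat\tau_r^{(b)}}\sum_{j=1}^b\sum_{i\in\mD_j}\widehat z_i\Big\{y_i-g(\bx_i^\top\hbeta^{(j)})-\widehat w_i\bx_i^\top(\hbeta^{(b)}-\hbeta^{(j)})\Big\}.
\end{equation}
The last term in the braces is their online error correction.

\section{Asymptotic properties}\label{sec:theory}
We state error bounds for the two lasso estimators and then the main theorem. Let $\bJ=\E(w_i\bx_i\bx_i^\top)$ and $\bTheta=\bJ^{-1}$. The population versions of $\widehat\tau_r^{(j)}/N_j$, $\htheta^{(j)}$ and $\widehat z_i$ are
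\[
\tau^0=1/\bTheta_{r,r},\qquad \btheta^0=\tau^0\bTheta\be_r,\qquad z_i=\bx_i^\top\btheta^0 ,
\]
so that $\theta_r^0=1$ and $\bJ\btheta^0=\tau^0\be_r$. Let $s_0$ and $s_r$ count the nonzero entries of $\bbeta^0$ and $\btheta^0_{-r}$, and put $s=\max\{s_0,s_r,1\}$.

\begin{assumption}\label{ass}
There are positive constants $K,\delta,m,M,L,\kappa$ such that, almost surely:

(A1) The pairs $(y_i,\bx_i)$ are i.i.d.\ and $\|\bx_i\|_\infty\le K$.

(A2) $|z_i|\le K$.

(A3) For all $\bbeta,\bbeta'$ within $\ell_1$-distance $\delta$ of $\bbeta^0$,
\[
m\le g'(\bx_i^\top\bbeta)\le M,\qquad |g'(\bx_i^\top\bbeta)-g'(\bx_i^\top\bbeta')|\le L|\bx_i^\top(\bbeta-\bbeta')| .
\]

(A4) Every eigenvalue of $\bJ$ is at least $\kappa$.
\end{assumption}
This is Assumption~1 of \citet{Luo2021} with the constants named. Their additional bound on $|\eta_i|$ is not needed.

\begin{theorem}\label{thm:lasso}
Let Assumption~\ref{ass} hold, and suppose that
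\begin{equation}\label{eq:cond}
\lambda_j=C\sqrt{\log p/N_j},\qquad N_j\ge c_0\,j^6s^2\log p,\qquad j=1,\dots,b,
\end{equation}
where the constant $C$ is sufficiently large and the constant $c_0$ is sufficiently large given $C$. Then there is an event $\mE$ of probability at least $1-p^{-2}$ on which, for all $j\le b$, we have $\|\hbeta^{(j)}-\bbeta^0\|_1\le\delta$ and
\[
\|\hbeta^{(j)}-\bbeta^0\|_{(j)}^2+N_j\lambda_j\|\hbeta^{(j)}-\bbeta^0\|_1\lesssim j^3s\log p .
\]
\end{theorem}

\begin{remark}\label{rem:const}
In particular $\|\hbeta^{(j)}-\bbeta^0\|_1\lesssim j^3s\lambda_j$. The corresponding bound of \citet{Luo2021} is $c_1^{(j)}s_0\lambda_j$. The constants $c_1^{(j)}$ are defined at the end of the proof of their Theorem~1, and satisfy $c_1^{(j+1)}/c_1^{(j)}=576(\sup g'/\inf g')^2\ge576$ for $j\ge2$.
\end{remark}

\begin{theorem}\label{thm:proj}
Under the conditions of Theorem~\ref{thm:lasso}, on $\mE$ and for all $j\le b$,
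\[
\|\htheta^{(j)}-\btheta^0\|_{(j)}^2+N_j\lambda_j\|\htheta^{(j)}-\btheta^0\|_1\lesssim j^4s\log p .
\]
\end{theorem}

\begin{theorem}\label{thm:main}
Under the conditions of Theorem~\ref{thm:lasso}, on $\mE$ we have $\widehat\tau_r^{(b)}>0$ and
\begin{equation}\label{eq:main}
\frac{\widehat\tau_r^{(b)}}{\sqrt{N_b}}\big(\widehat\beta^{(b)}_{\mathrm{on},r}-\beta_r^0\big)=W_r+V_r,\qquad
W_r=\frac1{\sqrt{N_b}}\sum_{i\in\mD_b^\star}\widehat z_i\varepsilon_i,\qquad
|V_r|\lesssim\frac{b^5s\log p}{\sqrt{N_b}} .
\end{equation}
If moreover $p\to\infty$ and $b^6s\log p=o(\sqrt{N_b})$, then $V_r=o_p(1)$, $\widehat\tau_r^{(b)}/(N_b\tau^0)\to_p1$, and
\[
\frac{W_r}{\sqrt{\phi\tau^0}}\to_d\mathcal N(0,1),\qquad
\sqrt{\frac{N_b}{\phi\,\bTheta_{r,r}}}\big(\widehat\beta^{(b)}_{\mathrm{on},r}-\beta_r^0\big)\to_d\mathcal N(0,1).
\]
\end{theorem}

The original theorem is a special case.

\begin{corollary}[Theorem 3 of \citealp{Luo2021}]\label{cor}
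Let Assumption~\ref{ass} hold, with $p\to\infty$ and $s_0,s_r\ge1$. Suppose that $\lambda_j=C\sqrt{\log p/N_j}$ and $N_j\ge c\,c_1^{(j)}s_0^2s_r^2\log p$ for $j\le b$, with $C$ and $c$ sufficiently large. If $b=o(\log N_b)$ and $s_0s_r\log(p)N_b^{-1/2+\epsilon}=o(1)$ for some $\epsilon>0$, then all the conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}

Indeed, $s\le s_0s_r$, and $\inf_j c_1^{(j)}/j^6>0$ by Remark~\ref{rem:const}, which gives \eqref{eq:cond}. The rate condition of Theorem~\ref{thm:main} follows from $b^6=o(N_b^\epsilon)$. The further hypothesis $s_0^2\log(p)\log(N_b)N_b^{-1/2+\epsilon}=o(1)$ of the original theorem is not needed.

\begin{remark}
We have made explicit three conventions on which the original proof also relies. The link is canonical, since the information matrix there is identified with the Gram matrix weighted by $g'$. The dimension diverges, since $V_r=o_p(1)$ is deduced there from events of probability $1-p^{-2}$. Finally, a sparsity level of zero is counted as one. Otherwise the condition on $N_j$ in Corollary~\ref{cor} would be empty, and nothing would keep the estimates in the neighborhood where (A3) applies.
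\end{remark}

\begin{remark}
Theorems~\ref{thm:lasso} and~\ref{thm:proj} replace the two intermediate theorems of \citet{Luo2021} but do not restate them. Their first theorem is stated with a weaker batch-size condition than their main theorem, and their second with the sharper rate $s_r\lambda_j$. We neither use nor claim these two statements. Also, they attribute the normality of $W_r$ to the martingale central limit theorem. Since $\widehat z_i$ depends on the responses in its own batch, the batch sums in $W_r$ need not be martingale differences. We compare $W_r$ with a sum of i.i.d.\ variables instead.
\end{remark}

\section{Discussion}\label{sec:disc}
We have derived the asymptotic normality of ODL from its KKT conditions and one coordinatewise tail bound. The proof shows that the exponential growth of the earlier bounds is not a property of the estimator. For example, with equal batch sizes and $s\log p$ at most a power of $\log N_b$, Theorem~\ref{thm:main} allows $b$ of order $N_b^{a}$ for any $a<1/12$.

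Two questions remain. First, we have not optimized the powers of $b$. Some dependence on $b$ should be expected, because \eqref{eq:lasso} shrinks the estimate afresh at every step. The modified estimators of \citet{Gao2026} and \citet{Ham2026} have constants free of $b$. Second, like the original theorem, our results use deterministic tuning parameters and do not cover their adaptive selection.

\section*{Appendix}
We fix the constants, state two lemmas, and prove Theorems~\ref{thm:lasso}--\ref{thm:main}. The lemmas are proved at the end.

Decrease $\delta$ so that $LK\delta\le m/4$. By (A1) and (A3),
\begin{equation}\label{eq:weights}
\tfrac34w_i\le g'(\eta_i+\bx_i^\top\bu)\le\tfrac54w_i\qquad\text{whenever }\|\bu\|_1\le\delta .
\end{equation}
Let $\sigma^2=\max\{\phi MK^2,M^2K^4\}$ and take $C\ge8\sigma$. By \eqref{eq:cond}, for $c_0$ large,
\begin{equation}\label{eq:small}
j^3s\lambda_j\le C/\sqrt{c_0}\le\min\{\kappa/100,\ \kappa\delta/400,\ \sigma^2\delta/\phi\}.
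\end{equation}
Write $\mu_j=N_j\lambda_j$, $\bu_j=\hbeta^{(j)}-\bbeta^0$ and $\bv_j=\htheta^{(j)}-\btheta^0$. For $i\in\mD_j$, write $d_i=\bx_i^\top\bu_j$ and $f_i=\bx_i^\top\bv_j$. Finally, let
\[
\bxi_j=\sum_{i\in\mD_j}\varepsilon_i\bx_i,\qquad \bDelta_j=\sum_{i\in\mD_j^\star}w_i\bx_i\bx_i^\top-N_j\bJ,\qquad t_j=\sqrt{1+j/p}\le2j .
\]
The factor $t_j$ permits a union bound over any number of batches.

\begin{lemma}\label{lem:event}
Let $\mE$ be the event that $\|\bxi_j\|_\infty$, $\|\bDelta_j\|_\infty$ and $\|\bDelta_j\btheta^0\|_\infty$ are at most $t_j\mu_j/2$ for every $j\le b$. Then $P(\mE)\ge1-p^{-2}$. Also, $\max_k\E(x_{ik}\varepsilon_i)^4\lesssim1$.
\end{lemma}

\begin{lemma}\label{lem:key}
Suppose that $\mE$ occurs and $j\le b$. Let $\bv,\bxi,\bzeta\in\mathbb{R}^p$ satisfy $\|\bxi\|_\infty\le t_j\mu_j/2$, $\|\bzeta\|_\infty\le1$, and $\zeta_kv_k=|v_k|$ for all but at most $s$ indices $k$. If $q,h\ge0$ satisfy
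\[
\frac14\sum_{i\in\mD_j^\star}w_i(\bx_i^\top\bv)^2\ \le\ q^2\ \le\ h^2+2(\bxi-\mu_j\bzeta)^\top\bv,
\]
then
\[
q^2+\tfrac12\mu_j\|\bv\|_1\le(h+a_j)^2,\qquad\text{where }a_j=10C\sqrt{js\log p/\kappa}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
We show by induction on $j$ that, on $\mE$,
\begin{equation}\label{eq:ind}
\|\bu_j\|_1\le\delta,\qquad \omega\|\bu_j\|_{(j)}^2+\tfrac12\mu_j\|\bu_j\|_1\le j^2a_j^2 .
\end{equation}
Assume this for steps $1,\dots,j-1$. Since $\tJ^{(0)}=\mathbf0$, the argument also covers $j=1$. The KKT condition for \eqref{eq:lasso} is
\begin{equation}\label{eq:kkt}
\omega\tJ^{(j-1)}(\bu_j-\bu_{j-1})+\sum_{i\in\mD_j}\{g(\eta_i+d_i)-g(\eta_i)\}\bx_i=\bxi_j-\mu_j\bzeta,
\end{equation}
where $\bzeta$ is a subgradient of $\|\cdot\|_1$ at $\hbeta^{(j)}$. Let $\bu=\bu_j/\max\{1,\|\bu_j\|_1/\delta\}$, so that $\|\bu\|_1=\min\{\|\bu_j\|_1,\delta\}$. Off the support of $\bbeta^0$, the entries of $\bu$ and $\hbeta^{(j)}$ have the same signs. Thus $\bzeta$ meets the condition of Lemma~\ref{lem:key} with $\bv=\bu$.

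Take the inner product of \eqref{eq:kkt} with $\bu$. As $\bu_j$ is $\bu$ times a number that is at least one,
\[
2\bu^\top\tJ^{(j-1)}(\bu_j-\bu_{j-1})\ge2\bu^\top\tJ^{(j-1)}(\bu-\bu_{j-1})\ge\|\bu\|_{(j-1)}^2-\|\bu_{j-1}\|_{(j-1)}^2 .
\]
For the same reason, the monotonicity of $g$ and \eqref{eq:weights} give, for $i\in\mD_j$,
\[
\{g(\eta_i+d_i)-g(\eta_i)\}\bx_i^\top\bu\ge\{g(\eta_i+\bx_i^\top\bu)-g(\eta_i)\}\bx_i^\top\bu\ge\tfrac34w_i(\bx_i^\top\bu)^2 .
\]
Hence
\[
q^2:=\omega\|\bu\|_{(j-1)}^2+\frac32\sum_{i\in\mD_j}w_i(\bx_i^\top\bu)^2\le\omega\|\bu_{j-1}\|_{(j-1)}^2+2(\bxi_j-\mu_j\bzeta)^\top\bu .
\]
By the induction hypothesis and \eqref{eq:weights}, $\omega\|\bu_{j-1}\|_{(j-1)}^2\le(j-1)^2a_j^2$, and $\omega\widehat w_i\ge w_i/4$ for $i\in\mD_{j-1}^\star$. Lemma~\ref{lem:key} with $h=(j-1)a_j$ now yields
\[
q^2+\tfrac12\mu_j\|\bu\|_1\le j^2a_j^2 .
\]
In particular, $\|\bu\|_1\le2j^2a_j^2/\mu_j=200j^3s\lambda_j/\kappa\le\delta/2$ by \eqref{eq:small}, which forces $\bu=\bu_j$. Then \eqref{eq:weights} gives $\omega\widehat w_i\le\frac32w_i$ for $i\in\mD_j$, so $\omega\|\bu_j\|_{(j)}^2\le q^2$. This proves \eqref{eq:ind}.
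\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
On $\mE$, Theorem~\ref{thm:lasso}, (A3) and \eqref{eq:weights} give $m\le\widehat w_i\le M$, $\widehat w_i\ge\frac34w_i$ and $|\widehat w_i-w_i|\le L|d_i|$. By the Cauchy--Schwarz inequality, for every $\bv\in\mathbb{R}^p$,
\begin{equation}\label{eq:plug}
\big|\bv^\top(\tJ^{(j)}-N_j\bJ-\bDelta_j)\btheta^0\big|=\Big|\sum_{i\in\mD_j^\star}(\widehat w_i-w_i)z_i\,\bx_i^\top\bv\Big|\le h_j\|\bv\|_{(j)},
\end{equation}
where
\[
h_j^2:=\frac{L^2K^2}{m}\sum_{i\in\mD_j^\star}d_i^2\le\frac{L^2K^2}{m^2}\sum_{k=1}^j\|\bu_k\|_{(k)}^2\lesssim j^4s\log p .
\]
The KKT condition for \eqref{eq:proj} is
\begin{equation}\label{eq:kkt2}
\tJ^{(j)}\htheta^{(j)}=\widehat\tau_r^{(j)}\be_r-\mu_j\bzeta^{(j)},
\end{equation}
where $\zeta^{(j)}_r=0$ and $\bzeta^{(j)}_{-r}$ is a subgradient of $\|\cdot\|_1$ at $\htheta^{(j)}_{-r}$. Since $v_{j,r}=0$, we have $\bv_j^\top\bJ\btheta^0=0$, and $\zeta^{(j)}_kv_{j,k}=|v_{j,k}|$ for all but at most $s_r$ indices $k$. Put $q=\|\bv_j\|_{(j)}$. Taking the inner product of \eqref{eq:kkt2} with $\bv_j$ and using \eqref{eq:plug},
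\[
q^2\le h_jq+(-\bDelta_j\btheta^0-\mu_j\bzeta^{(j)})^\top\bv_j .
\]
As $2h_jq\le h_j^2+q^2$, Lemma~\ref{lem:key} applies with $h=h_j$ and $\bxi=-\bDelta_j\btheta^0$. It gives $q^2+\frac12\mu_j\|\bv_j\|_1\le(h_j+a_j)^2\lesssim j^4s\log p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $\tau^0=(\btheta^0)^\top\bJ\btheta^0=\E(w_iz_i^2)$, so
\begin{equation}\label{eq:tau0}
\kappa\le\kappa\|\btheta^0\|_2^2\le\tau^0\le MK^2 .
\end{equation}
We work on $\mE$, and sums over $i$ run through $\mD_b^\star$. We have $\widehat\tau_r^{(b)}-N_b\tau^0=\be_r^\top\tJ^{(b)}\bv_b+\be_r^\top(\tJ^{(b)}-N_b\bJ)\btheta^0$ and $\|\be_r\|_{(b)}^2\le MK^2N_b$. By \eqref{eq:plug} and Theorem~\ref{thm:proj},
\begin{equation}\label{eq:tau}
|\widehat\tau_r^{(b)}-N_b\tau^0|\le\|\be_r\|_{(b)}\big(\|\bv_b\|_{(b)}+h_b\big)+b\mu_b\lesssim b^2\sqrt{N_bs\log p}.
\end{equation}
The last expression is at most $N_b/\sqrt{c_0}$, so $\widehat\tau_r^{(b)}>0$ when $c_0$ is large.

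The expression in braces in \eqref{eq:odl} equals $\varepsilon_i+\rho_i-\widehat w_i\bx_i^\top\bu_b$, where $\rho_i=g(\eta_i)-g(\eta_i+d_i)+\widehat w_id_i$. Also $\widehat z_i=z_i+f_i$, and \eqref{eq:kkt2} gives
\[
\widehat\tau_r^{(b)}(\widehat\beta_r^{(b)}-\beta_r^0)=\mu_b\bu_b^\top\bzeta^{(b)}+\sum_i\widehat w_i(z_i+\bx_i^\top\bv_b)\,\bx_i^\top\bu_b .
\]
Substituting into \eqref{eq:odl}, we obtain the decomposition in \eqref{eq:main} with
\[
\sqrt{N_b}\,V_r=\sum_i(z_i+f_i)\rho_i+\mu_b\bu_b^\top\bzeta^{(b)}+\sum_i\widehat w_i(\bx_i^\top\bv_b-f_i)\,\bx_i^\top\bu_b .
\]
By (A3), $|\rho_i|\le Ld_i^2/2$. Since $|z_i|\le K$ and $|d_i|\le K\delta$, it follows that $|(z_i+f_i)\rho_i|\lesssim d_i^2+f_i^2$. Bounding each product in the last sum by a sum of squares,
\[
\sqrt{N_b}\,|V_r|\lesssim\sum_i(d_i^2+f_i^2)+\mu_b\|\bu_b\|_1+\|\bu_b\|_{(b)}^2+\|\bv_b\|_{(b)}^2 .
\]
Here $m\sum_i(d_i^2+f_i^2)\le\sum_{j\le b}(\|\bu_j\|_{(j)}^2+\|\bv_j\|_{(j)}^2)$. Theorems~\ref{thm:lasso} and~\ref{thm:proj} therefore bound the right side by a constant times $b^5s\log p$, which proves \eqref{eq:main}.

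Now let $p\to\infty$ and $b^6s\log p=o(\sqrt{N_b})$. Then $P(\mE)\to1$, so $V_r=o_p(1)$, and $\widehat\tau_r^{(b)}/(N_b\tau^0)\to_p1$ by \eqref{eq:tau}. On $\mE$, Theorem~\ref{thm:proj} also gives
\[
\Big|\sqrt{N_b}\,W_r-\sum_iz_i\varepsilon_i\Big|=\Big|\sum_{j=1}^b\bxi_j^\top\bv_j\Big|\le\sum_{j=1}^bj\mu_j\|\bv_j\|_1\lesssim b^6s\log p=o(\sqrt{N_b}).
\]
The variables $Z_i=z_i\varepsilon_i$ are i.i.d.\ with mean zero and variance $\phi\tau^0\ge\phi\kappa$. By Lyapunov's theorem \citep[Theorem~27.3]{Bill1995}, their standardized sum tends to $\mathcal N(0,1)$ if $\E Z_i^4/\{N_b(\E Z_i^2)^2\}\to0$. This holds because Minkowski's inequality, Lemma~\ref{lem:event} and \eqref{eq:tau0} give
\[
\E Z_i^4\lesssim\|\btheta^0\|_1^4\le(s+1)^2\|\btheta^0\|_2^4\lesssim s^2=o(N_b).
\]
Both normal limits follow.
\end{proof}

It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:event}]
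For $|\alpha|\le\delta/\phi$, the point $\bbeta^0+\phi\alpha\be_k$ lies in the neighborhood in (A3). The form of the density and Taylor's theorem give
\[
\log\E(e^{\alpha x_{ik}\varepsilon_i}\mid\bx_i)=\frac{G(\eta_i+\phi\alpha x_{ik})-G(\eta_i)-\phi\alpha x_{ik}g(\eta_i)}{\phi}\le\frac{\sigma^2\alpha^2}{2}.
\]
Taking $\alpha=\pm\delta/\phi$ bounds the fourth moments. Hoeffding's lemma \citep{Hoef1963} states that $\log\E e^{\alpha(Y-\E Y)}\le B^2\alpha^2/2$ if $|Y|\le B$. It applies to $w_ix_{ik}x_{il}$ and $w_ix_{ik}z_i$ with $B=MK^2\le\sigma$. By independence, every entry $T$ of $\bxi_j$, $\bDelta_j$ or $\bDelta_j\btheta^0$ satisfies $\log\E e^{\alpha T}\le N_j\sigma^2\alpha^2/2$ for $|\alpha|\le\delta/\phi$. The values $\alpha=\pm t_j\lambda_j/(2\sigma^2)$ are admissible by \eqref{eq:small}, and Markov's inequality gives
\[
P(|T|>t_j\mu_j/2)\le2\exp\{-N_jt_j^2\lambda_j^2/(8\sigma^2)\}\le2p^{-8(1+j/p)} .
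\]
There are at most $2p^2$ entries for each $j$, so
\[
P(\mE^c)\le4p^{-6}\sum_{j\ge1}p^{-8j/p}\le4p^{-6}\,\frac{p}{8\log p}\le p^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The condition on $\bzeta$ gives $\bzeta^\top\bv\ge\|\bv\|_1-2\sqrt s\|\bv\|_2$. Since $t_j\le1+\sqrt{j/p}$, the condition on $\bxi$ gives $2\bxi^\top\bv\le\mu_j(\|\bv\|_1+\sqrt j\|\bv\|_2)$. Hence
\[
q^2+\mu_j\|\bv\|_1\le h^2+5\mu_j\sqrt{js}\,\|\bv\|_2 .
\]
By (A4) and the definition of $\mE$,
\[
\kappa N_j\|\bv\|_2^2\le\sum_{i\in\mD_j^\star}w_i(\bx_i^\top\bv)^2-\bv^\top\bDelta_j\bv\le4q^2+j\mu_j\|\bv\|_1^2 .
\]
Taking square roots and using \eqref{eq:small},
\[
5\mu_j\sqrt{js}\,\|\bv\|_2\le a_jq+5\sqrt{j^2s\lambda_j/\kappa}\;\mu_j\|\bv\|_1\le a_jq+\tfrac12\mu_j\|\bv\|_1 .
\]
Thus $q^2+\frac12\mu_j\|\bv\|_1\le h^2+a_jq$. This forces $q\le h+a_j$, and then $h^2+a_jq\le(h+a_j)^2$.
\end{proof}

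\end{document}
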